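# How Far Cycle Popping Can Be Improved on Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilson's cycle popping generates a uniform rooted spanning tree of an unweighted graph or digraph by drawing random neighbors. On average it makes $d_vR_v$ draws at node $v$, where $d_v$ is the out-degree and $R_v$ is the effective resistance to the root, or its directed analogue. This work shows that an algorithm that sees the graph only through such draws, and is exact on every graph, must make at least $d_v\ln(1+R_v)$ on average. For each graph, some such algorithm makes at most six times this number on that graph. One fixed algorithm is within a factor $O(\ln n/\ln\ln n)$ on all graphs with $n$ nodes. These bounds count draws, not computing time. On the square grid the optimum is $\Theta(n\ln\ln n)$ draws, against $\Theta(n\ln n)$ for popping. When the grid is known in advance, an exact tree can be generated in $O(n)$ expected time.

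## 1 Introduction

Cycle popping is Wilson's method [2, 3] for exactly generating a random rooted spanning tree. Huber [1] observed that it is a case of partially recursive acceptance rejection (PRAR), a protocol designed to use a linear number of draws from an underlying product measure. For trees, a draw is a uniformly chosen neighbor of a node, and a configuration is accepted when it has no cycle.

For independent sets and the Ising model, linear time exact sampling is now known throughout the strict tree uniqueness region [5, 6]. The tree application behaves differently. Popping makes $\Theta(n\ln n)$ draws on a square grid with $n$ nodes. Its worst case on graphs with $m$ edges is $\Theta(mn)$, as shown by Guo and He [4]. These figures concern one algorithm, and leave open what a better use of the same draws could achieve.

Two lines of work come closest to this question. The first treats an unknown Markov chain as a black box, as in Aldous [9] and Propp and Wilson [3]. It allows arbitrary transition probabilities, so it does not use the fact that the neighbors in [1] are chosen uniformly. The second speeds up the random walk by shortcutting, beginning with Kelner and Mądry [7] and reaching $m^{1+o(1)}$ time with Schild [8]. It needs the graph as explicit input. No finite number of draws supplies that input with certainty, since a neighbor might have been missed.

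Consider, then, algorithms that see an unweighted graph only through draws and must be exact whatever the graph is. The results are as follows.

- Every such algorithm makes at least $d_v\ln(1+R_v)$ expected draws at each node $v$, where popping makes $d_vR_v$ (Theorem 1).
- For each graph there is such an algorithm, depending on that graph, which meets the bound there within a factor of 6 at all nodes at once (Theorem 2).
- A single algorithm meets the bound within a factor $O(\ln n/\ln\ln n)$ on every graph (Theorem 3). On undirected graphs it makes $O(m\ln n)$ draws, which is optimal in the worst case.
- For each fixed $d$, a single algorithm is optimal up to a constant on all $d$-regular graphs. On the square grid the optimum is $\Theta(n\ln\ln n)$, so a linear number of draws is impossible (Section 4.2).

These upper bounds count only draws, and the algorithms can use exponential computing time. Whether a single algorithm is within a constant factor on all graphs is left open.

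Section 2 describes the model. Section 3 proves the general bounds, and Section 4 applies them to several families of graphs. Section 5 uses shortcutting to sample from a known grid in linear time, with all computation counted.

## 2 Rooted trees

Fix a set $V$ of $n\ge3$ nodes and a root $r\in V$. A *digraph* $G$ assigns a nonempty list $G_v\subseteq V\setminus\{v\}$ to each $v\ne r$. Let $d_v=|G_v|$. A connected simple undirected graph gives the digraph whose lists are the sets of neighbors.

A *tree* $T$ chooses a node $T(v)$ for each $v\ne r$ without forming a cycle. Write $T\subseteq G$ if $T(v)\in G_v$ for all $v$. Let $Z_G$ count these trees, and call $G$ *rooted* if $Z_G>0$. The target $\pi_G$ is the uniform distribution on them.

### 2.1 Samplers

A *draw* at $v\neq r$ returns an independent uniform element of $G_v$. A *sampler* knows $V$ and $r$, makes draws at adaptively chosen nodes, and has free use of private randomness and computation. It is *exact* on a class of digraphs if, for each $G$ in the class, it halts with probability 1 and its output has law $\pi_G$. Let $N_v$ be its number of draws at $v$.

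Basic acceptance rejection is a sampler in this sense. So is popping, which runs random walks and erases their loops as they form.

### 2.2 Resistances and popping

Let $\Lambda_G$ be the matrix indexed by $V\setminus\{r\}$ with diagonal entries $d_v$, entry $-1$ at $(v,u)$ when $u\in G_v$, and zeros elsewhere. For a nonnegative vector $s$, put
$$Z_G(s)=\det(\Lambda_G+\operatorname{diag}(s)).$$
By the matrix tree theorem, this is the total weight of trees when each $v$ receives an additional arc to $r$ of weight $s_v$. Hence it has nonnegative coefficients and is affine in each coordinate.

For rooted $G$, define
$$R_v=(\Lambda_G^{-1})_{vv},\qquad L(G)=\sum_{v\ne r}d_v\ln(1+R_v).$$
The cofactor $Z_GR_v$ counts the acyclic choices of arcs at the nodes other than $v$. So adding one arc from $v$ to $r$ multiplies $Z_G$ by $1+R_v$. Also, $d_vR_v$ is the expected number of visits to $v$ by a walk that starts at $v$ and stops at $r$. Therefore
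$$1/d_v\le R_v\le n^n,\qquad d_v\ln(1+R_v)\ge\ln2.\tag{1}$$
In an undirected graph, $R_v$ is the effective resistance $R(v,r)$, which is less than $n$.

Two facts about popping are needed [2, 3]. With weighted arcs, and steps chosen in proportion to weight, it outputs each tree with probability proportional to the product of its weights. In the unweighted case, the expected number of steps taken from $v$ is $d_vR_v$.

Suppose popping on a digraph $H$ takes $n_v$ steps from $v$. The *local time* $\ell_v$ is an independently generated gamma variable of shape $n_v$ and rate $|H_v|$. When $H=G$, it has mean $R_v$. Part (a) of the next lemma is a known identity; see Marchal [10] and Le Jan [11].

**Lemma 1.** *Let $G$ and $H$ be digraphs.*

*(a) For $T\subseteq H$ and $s\ge0$, popping on $H$ satisfies*
$$\mathbb E\big[e^{-\sum_v s_v\ell_v}\,\mathbf 1(\text{the output is }T)\big]=1/Z_H(s).$$

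*(b) If $x_v=|G_v\setminus H_v|$, then $Z_G\le Z_H(x)$.*

*Proof.* Given the steps, the exponential has mean $\prod_v(|H_v|/(|H_v|+s_v))^{n_v}$. This is the factor by which the probability of those steps changes when the arcs of weight $s_v$ are added. So the expectation is the probability that popping on the enlarged digraph uses no added arc and outputs $T$. An arc into the root is never erased. The event is therefore just that the output is $T$, which has probability $1/Z_H(s)$.

For (b), give $v$ one additional arc to $r$ for each element of $G_v\setminus H_v$. In a tree of $G$, replace every arc outside $H$ by the corresponding additional arc. This creates no cycle and is one-to-one. ∎

## 3 Theory

### 3.1 The lower bound

A sampler must allow for an arc to the root that it has not seen.

**Theorem 1.** *Suppose a sampler is exact on all rooted digraphs on $V$, or on all connected undirected graphs on $V$. Then for every $G$ in that class and every $v\ne r$,*
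$$\mathbb E[N_v]\ge d_v\ln(1+R_v).$$

*Proof.* First suppose $r\notin G_v$. Form $G^+$ by adding $r$ to $G_v$. It belongs to the same class, and no other list changes.

Let $q=d_v/(d_v+1)$. A finite run that is possible under $G$ outputs a tree of $G$, and its probability under $G^+$ is multiplied by $q^{N_v}$. Summing over runs gives
$$\mathbb E[q^{N_v}]\le \frac{Z_G}{Z_{G^+}}=\frac1{1+R_v}.$$
By Jensen's inequality,
$$\mathbb E[N_v]\ge\frac{\ln(1+R_v)}{\ln(1+1/d_v)}\ge d_v\ln(1+R_v).$$

Now suppose $r\in G_v$. A finite run that never draws $r$ at $v$ is also possible under the complete graph with the edge $\{v,r\}$ removed. That graph is connected because $n\ge3$. By exactness, such a run cannot output a tree with $T(v)=r$.

Under $\pi_G$, the event $T(v)=r$ has probability $R_v$. The expected number of times that $r$ is drawn at $v$ is $\mathbb E[N_v]/d_v$. Hence $\mathbb E[N_v]\ge d_vR_v\ge d_v\ln(1+R_v)$. ∎

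For undirected graphs, one might also allow draws at the root. Put $y_v=\mathbb E[N_v]/d_v$. The same two arguments, applied to an arbitrary pair $\{u,v\}$, give $y_u+y_v\ge\ln(1+R(u,v))$. Taking $u$ to minimize $y_u$ shows that the expected total is still at least half of $L(G)$ for the best choice of root.

### 3.2 Auditing a list

To save draws, popping can take its steps from a stored list $H_v$ using private randomness. The list might be incomplete, so it is checked afterwards.

An *audit* of $v$ makes
$$1+\mathsf{Pois}\big(3|H_v|\ln(1+\ell_v)\big)$$
fresh draws at $v$, and *passes* if all of them lie in $H_v$. The main step of the paper is that these short audits keep every tree from being too likely, however many lists are wrong.

**Lemma 2.** *Let the draws come from a rooted digraph $G$. Run popping on any digraph $H$, and then audit a set of nodes that includes every $v$ with $G_v\not\subseteq H_v$. For each tree $T$, the probability that popping ends with $T$ and all audits pass is at most $1/Z_G$.*

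*Proof.* Assume $T\subseteq H$, since otherwise the probability is zero. Let
$$k_v=|H_v|,\qquad x_v=|G_v\setminus H_v|,\qquad q_v=\frac{k_v}{k_v+x_v}.$$
Consider a node with $x_v\ge1$. A draw lands in $H_v$ with probability at most $q_v$. Since $k_v(1-q_v)=q_vx_v$, the chance of passing, given $\ell_v$, is at most
$$q_v(1+\ell_v)^{-3q_vx_v}=q_v\,\mathbb E[e^{-S_v\ell_v}\mid \ell_v],$$
where $S_v$ is an independent gamma variable of shape $3q_vx_v$ and rate 1. Because $q_vx_v\ge1/2$,
$$\mathbb E[1/S_v]=\frac1{3q_vx_v-1}\le\frac1{q_vx_v}.\tag{2}$$
When $x_v=0$, set $S_v=0$. The audits are independent given the local times. So Lemma 1(a) bounds the probability in question by
$$\Big(\prod_vq_v\Big)\,\mathbb E\Big[\frac1{Z_H(S)}\Big].\tag{3}$$

Fix all coordinates of $S$ except one with $x_v\geq1$. Then $Z_H(S)=a+bS_v$, with $a>0$ and $b\ge0$. The function $u\mapsto u/(au+b)$ is concave and nondecreasing for $u>0$. Jensen's inequality for $1/S_v$, together with (2), gives
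$$q_v\,\mathbb E\Big[\frac1{a+bS_v}\Big]\le\frac{q_v}{a+bq_vx_v}\le\frac1{a+bx_v}.$$
Thus replacing $S_v$ by $x_v$ and removing the factor $q_v$ cannot decrease (3). Doing this one node at a time bounds (3) by $1/Z_H(x)$. Lemma 1(b) finishes the proof. ∎

### 3.3 Recovering from failure

Restarting after a failed audit would bias the output. The algorithm must instead supply exactly the probability that each tree is still owed. Corrections of this kind are used for Bernoulli factories [12] and for turning approximate samplers into perfect ones [13]. Here the amount owed depends on the unknown digraph.

A *partial sampler* halts with probability 1 and either outputs a tree or fails. From now on, let $\epsilon=n^{-10}$.

**Lemma 3.** *Suppose that on every rooted digraph $G$, a partial sampler outputs each tree $T$ with probability at most $(1+\epsilon)\pi_G(T)$. Let $f_G$ be its failure probability. Then there is a sampler, exact on all rooted digraphs, whose expected number of draws at each node is larger by at most*
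$$6n^3\min\{1,f_G+2\epsilon\}.$$

*Proof.* In a first stage, fail immediately with probability $2\epsilon$, and otherwise run the partial sampler. This outputs $T$ with some probability $B_G(T)\le(1-\epsilon)\pi_G(T)$, and fails with probability $\phi_G\le f_G+2\epsilon$. After a failure, it suffices to sample from
$$\rho_G(T)=\frac{\pi_G(T)-B_G(T)}{\phi_G}.$$
This distribution is supported on the trees of $G$, and gives each of them probability at least $\epsilon n^{-n}$.

A *trial* makes $3n^3$ fresh draws at each node other than the root. Let $H\subseteq G$ be the digraph of arcs seen. For $n\ge3$,
$$\mathbb P(H\ne G)\le n^2e^{-3n^2}\le\delta,\qquad\text{where }\delta=\epsilon n^{-n}/4.$$
Let $P(G,H)$ be the probability of seeing $H$ under $G$. View $P$ as a square matrix indexed by the rooted digraphs on $V$. In the maximum absolute row sum norm, $\|I-P\|\le2\delta$. So $P^{-1}=\sum_{j\ge0}(I-P)^j$ exists and $\|P^{-1}-I\|\le4\delta$. Moreover, $P^{-1}(H,H')=0$ unless $H'\subseteq H$. Define
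$$\kappa(H,T)=\sum_{H'}P^{-1}(H,H')\,\rho_{H'}(T).$$
This table does not depend on which digraph is the true one.

If $T\not\subseteq H$, then $\kappa(H,T)=0$. If $T\subseteq H$, then $\kappa(H,T)\ge\rho_H(T)-4\delta\ge0$. Also $\sum_T\kappa(H,T)\le1+4\delta\le2$.

A trial that sees a rooted $H$ can therefore output each $T$ with probability $\kappa(H,T)/2$. Repeat trials until there is an output. Each trial outputs $T$ with probability
$$\tfrac12\sum_HP(G,H)\kappa(H,T)=\tfrac12\rho_G(T).$$
So the result has law $\rho_G$, and two trials are needed on average. ∎

### 3.4 The audited popping protocol

A *freezing rule* decides when a node stops using draws for its steps, and fixes the list $H_v$ that it uses from then on.

| | `Audited_Popping`  *Input:* a freezing rule  *Output:* a tree, or failure |
|---|---|
| 1) | Run popping, taking each step from a node $v$ as follows |
| 2) | &emsp;If $v$ is not frozen, use a draw at $v$ |
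| 3) | &emsp;Else choose uniformly from $H_v$ with private randomness |
| 4) | Let $T$ be the resulting tree |
| 5) | For each frozen node $v$ |
| 6) | &emsp;Generate $\ell_v$ from the total number of steps taken from $v$ |
| 7) | &emsp;Audit $v$, and fail if the audit does not pass |
| 8) | &emsp;If $T(v)$ has never been drawn at $v$, draw at $v$ until it appears |
| 9) | Output $T$ |

The protocol also fails as soon as it would exceed $n^{16}$ draws or $n^{n+12}$ steps. These limits make it halt, and they can only lower the probability of each output. Line 8 ensures that every output is a tree of $G$. By (1) and Markov's inequality, ordinary popping exceeds the step limit with probability at most $\epsilon$.

The first rule starts from a guess at the digraph. A wrong guess affects the cost but not the distribution of the final output.

**Theorem 2.** *For each rooted digraph $\widehat G$, there is a sampler that is exact on all rooted digraphs on $V$ and, when $G=\widehat G$, satisfies*
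$$\mathbb E[N_v]\le6\,d_v\ln(1+R_v)\quad\text{for all }v\ne r.$$
*On every rooted digraph it makes at most $2n^{16}$ draws on average.*

*Proof.* Let $F$ be the set of nodes that have $R_v>1$ in $\widehat G$. Freeze these at the start with $H_v=\widehat G_v$, and never freeze the others.

Under any $G$, lines 1–4 perform popping on the digraph with lists $\widehat G_v$ on $F$ and $G_v$ elsewhere. By Lemma 2 and line 8, each tree $T$ is output with probability at most $\pi_G(T)$. Lemma 3 gives an exact sampler, with at most $n^{16}+6n^4\le2n^{16}$ expected draws.

Now let $G=\widehat G$, and first ignore the two limits. The steps are those of ordinary popping, and all audits pass. A node outside $F$ has $R_v\le1$, so its expected number of draws is
$$d_vR_v\le d_v\ln(1+R_v)/\ln2.$$
At a node of $F$, the audit costs at most $1+3d_v\ln(1+R_v)$ by Jensen's inequality, and line 8 costs at most $d_v$. Since $R_v>1$, the sum is at most
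$$(3+2/\ln2)\,d_v\ln(1+R_v)<5.9\,d_v\ln(1+R_v).$$

By (1), the total over all nodes is at most $6n^4$. So the draw limit is exceeded with probability at most $6n^{-12}\le\epsilon$, and $f_G\le2\epsilon$. Lemma 3 then adds at most $24n^{-7}<0.1\ln2$ draws per node. The second part of (1) completes the proof. ∎

The second rule learns the lists while popping runs.

**Theorem 3.** *There is a single sampler, exact on all rooted digraphs, such that for every rooted $G$ and every $v\ne r$,*
$$\mathbb E[N_v]\le C\,d_v\big(\min\{R_v,\ln n\}+\ln(1+R_v)\big),$$
*where $C$ is an absolute constant. This is within a factor $O(\ln n/\ln\ln n)$ of the bound in Theorem 1.*

*Proof.* Let $K=\lceil20\log_2n\rceil$. Freeze $v$ the first time that its positive number of draws equals $K$ times the number of distinct values seen. Let $H_v$ be the set of those values. This takes at most $Kd_v$ draws.

For a nonempty $S\subseteq G_v$, put $c_v(S)=(|S|/d_v)^{K|S|}$. This bounds the probability of freezing with list $S$, and $c_v(G_v)=1$.

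If $|S|=k<d_v$ and $j=\min\{k,d_v-k\}$, then $d_v/k\ge1+j/k\ge2^{j/k}$. Hence $c_v(S)\le2^{-Kj}$. At most $2n^j$ sets have a given $j$, so
$$\sum_{S\ne G_v}c_v(S)\le2\sum_{j\ge1}(n2^{-K})^j\le4n^{-19}.\tag{4}$$

Classify the completed runs of lines 1–4 by a digraph $H$, which has the stored list at each frozen node and the list $G_v$ at every other node. The probability of a run in class $H$ is $\prod_vc_v(H_v)$ times its probability under popping on $H$. Indeed, the two differ only in the first $K|H_v|$ steps from each frozen node, which have probability $1/d_v$ in place of $1/|H_v|$.

Every node with $H_v\ne G_v$ is audited. By Lemma 2 and (4), a tree $T\subseteq G$ is therefore output with probability at most
$$\frac1{Z_G}\sum_H\prod_vc_v(H_v)\le\frac{(1+4n^{-19})^n}{Z_G}\le(1+\epsilon)\pi_G(T).$$
So Lemma 3 applies.

For the cost, give each node an infinite sequence of independent uniform elements of $G_v$. Let $W$ be the event that the freezing rule gives an incomplete list on some sequence. By (4), $\mathbb P(W)\le4n^{-18}$. The draw limit shows that $W$ contributes $O(1)$ expected draws.

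Outside $W$, the protocol can be coupled to follow ordinary popping on these sequences. All audits pass, and line 8 needs no draws. This case contributes at most
$$d_v\min\{R_v,K\}+1+3d_v\ln(1+R_v)$$
expected draws at $v$. These quantities sum to $O(n^4)$, so Markov's inequality gives $f_G=O(\epsilon)$. Lemma 3 adds $O(1)$ draws per node, and (1) absorbs the constant terms.

Finally, $R/\ln(1+R)$ is increasing, so $\min\{R,\ln n\}/\ln(1+R)\le\ln n/\ln(1+\ln n)$. ∎

## 4 Applications

### 4.1 Undirected graphs

If all $R_v$ are at most $c$, Theorem 1 shows that popping is already optimal within a factor $c/\ln(1+c)$. With large resistances it is far from optimal.

**Lemma 4.** *For samplers exact on all connected undirected graphs, $O(m\ln n)$ expected draws suffice on graphs with $n$ nodes and $m$ edges. For $m$ of every order between $n$ and $n^2$, some graphs require $\Omega(m\ln n)$ draws for every choice of root.*

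*Proof.* The upper bound follows from Theorem 3 and $R_v<n$.

For the lower bound, take two copies of a connected graph with $k$ nodes and $e$ edges. Join them by a path of $k$ edges, so that $n=3k-1$ and $m=2e+k$. Wherever the root lies, all nodes of one copy have $R_v\ge k/2$. Theorem 1 gives at least $2e\ln(1+k/2)=\Omega(m\ln n)$ draws. ∎

On these graphs popping makes $\Omega(mn)$ draws.

### 4.2 Regular graphs and the square grid

The guess in Theorem 2 does not have to be certified. When most degrees are equal, a good guess is cheap to find.

**Lemma 5.** *For each fixed $d$, there is a single sampler, exact on all rooted digraphs, with the following property. If all $d_v\le d$, and $b$ nodes have $d_v<d$, then it makes $O_d(L(G)+b\ln n)$ expected draws.*

*Proof.* At each node, draw until either $d$ distinct values have appeared or the rule of Theorem 3 would freeze the node. Let $\widehat G$ be the digraph seen, or the complete graph if the digraph seen is not rooted. Then run the sampler of Theorem 2 with fresh draws. Its output is exact for every value of $\widehat G$.

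Suppose all $d_v\le d$. By the coupon collector bound, the first phase costs at most $nd(1+\ln d)+bdK$. By (4), the guess is wrong with probability at most $4n^{-18}$. The second phase therefore costs at most $6L(G)+8n^{-2}$. Finally, $L(G)\ge(n-1)\ln2$. ∎

By Theorem 1, this sampler is optimal up to a factor depending only on $d$ on every connected $d$-regular graph.

In a square grid, distinct nodes satisfy
$$R(u,v)=\Theta\big(\ln(1+\|u-v\|_1)\big),\tag{5}$$
uniformly in the size of the grid [14, Chapter 2]. So for any root, popping makes $\Theta(n\ln n)$ draws, while $L(G)=\Theta(n\ln\ln n)$. Lemma 5, with $d=4$ and $b\le4\sqrt n$, attains this order for every labeling of the nodes.

### 4.3 Directed graphs

For digraphs the saving can be exponential. Take nodes $0,\dots,n-1$ with root $0$. Let $G_{n-1}=\{n-2\}$, and let $G_v=\{v-1,n-1\}$ for $1\le v\le n-2$.

A walk from $v\le n-2$ reaches the root before returning to $v$ only by taking $v$ downward steps in a row. Hence $d_vR_v=2^v$, and similarly $R_{n-1}=2^{n-2}$. Popping makes $\Theta(2^n)$ draws. Theorems 1 and 3 show that $\Theta(n^2)$ are necessary and sufficient.

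This example also measures the price of exactness. An approximate sampler can run the freezing rule at every node and choose a tree from the lists found. By (4), its total variation error is at most $4n^{-18}$ on every rooted digraph, and here it makes only $O(n\ln n)$ draws.

## 5 Connection to shortcutting

The lower bound for the grid comes from the requirement of being exact on other graphs too. If the grid is known, linear time is possible. The method is the shortcutting of Kelner and Mądry [7], used at several scales as in [8, 15]. The additional point is that nested dyadic squares give a summable cost and have very few distinct shapes.

**Theorem 4.** *A uniform spanning tree of the known $M\times M$ grid, with $n=M^2$, can be generated exactly in $O(n)$ expected time on a random access machine with $O(\ln n)$-bit words and uniform random words.*

*Proof.* Run a simple random walk from the root until it has visited every node. The edges by which the other nodes are first entered form a uniform spanning tree [16, 17]. The algorithm simulates this walk, skipping parts that visit no new node.

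*Cells.* Use coordinates $0,\dots,M-1$. Let $J$ be least with $2^J\ge(\ln n)^3$, and assume $n$ is large enough that $2^J\le M$. The *level* $j(v)$ is the largest $j\le J$ such that $2^j$ divides a coordinate of $v$. There are $O(n2^{-j})$ nodes of level $j$.

For $1\le j\le J$, a *$j$-cell* is a connected component of the nodes of level less than $j$. The cells are nested rectangles, and there are $O(n)$ of them. A cell is *full* once all its nodes have been visited. Each $j$-cell keeps a count of its unvisited nodes of level $j-1$ and its $(j-1)$-cells that are not full. Maintaining these counts takes $O(n)$ time in total.

*Moves.* If the current node lies in no full cell, take an ordinary step. Otherwise *jump*: sample the edge by which the walk first leaves the largest full cell containing the current node, and move across it. By the strong Markov property, the first entry edges keep their joint law.

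Up to translation there are at most four kinds of $j$-cell, counting their contact with the boundary of the grid. Each has at most $4^J$ nodes. Thus all exit distributions can be computed as exact rationals in $(\ln n)^{O(1)}$ time.

Walker's alias method [18], with tables padded to a power of two, reduces a jump to a random index and a comparison of a uniform variable with a rational number. Store the first $\lceil\log_2n\rceil$ binary digits of each such number, and generate further digits only after a tie. A jump then takes $O(1)$ expected time.

*Cost of a move.* The largest full cell containing a node is found by searching upward from its smallest cell. If the node is newly visited, every full cell containing it has just become full. Charge the search and the following jump to those cells, which costs $O(n)$ overall.

Otherwise there are two cases. After a jump out of a cell, every cell containing the landing node strictly contains the cell just left. None of them is full, so an ordinary step comes next. After an ordinary step from $v$, any $j$-cell with $j>j(v)$ that contains the landing node also contains $v$, and so is not full. The search and possible jump then cost $O(1+j(v))$.

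*Number of steps.* Let $W_v$ be the $(j(v)+1)$-cell containing $v$, or the whole grid if $j(v)=J$. Ordinary steps from $v$ occur only while $W_v$ has an unvisited node.

An excursion of the walk from $v$ visits $u\neq v$ with probability $1/(d_vR(u,v))$. If these probabilities are at least $p$ on $W_v$, then some node of $W_v$ is missed by $t$ excursions with probability at most $|W_v|e^{-pt}$. The expected number of ordinary steps from $v$ is therefore at most $1+(1+\ln|W_v|)/p$.

By (5), this is $O((j+1)^2)$ at level $j<J$, and $O((\ln n)^2)$ at level $J$. The total expected time is
$$O\Big(n+\sum_{j<J}n2^{-j}(j+1)^3+n2^{-J}J(\ln n)^2\Big)=O(n).\qquad∎$$
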